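# PTOS: Optimal Polynomial-Time Learning of Thresholded Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The signs of a Gaussian vector are a standard model for dependent binary data, known as the multivariate probit model or the one-layer threshold generative network. Its parameters can be nearly unidentifiable, and its distribution is not a smooth function of them near singular covariance matrices. We give a polynomial-time algorithm that properly learns every $d$-dimensional model of this kind to total variation error $O(d/\sqrt n)$, once the sample size $n$ exceeds a fixed polynomial in $d$. No assumption is made on the thresholds, the correlations, the rank or the condition number. A matching lower bound shows that the rate is optimal up to an absolute constant. The main ingredient is a cancellation, one triple of features at a time, among the unstable terms of the model's derivative.

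## 1. Introduction

Dependent binary observations arise throughout machine learning. For example, an image carries several labels, and neurons fire together. A classical model for such data is
$$Y=\operatorname{sign}(Wz+b)\in\{\pm1\}^d,\qquad z\sim N(0,I),$$
with $W$ and $b$ unknown [1, 2]. Minimum-distance selection from a grid learns this distribution to total variation error $\varepsilon$ from $\tilde O(d^2/\varepsilon^2)$ samples [3], but takes exponential time. Efficient methods estimate the correlations pair by pair, and the usual conversion of their errors to total variation involves the condition number $\kappa$ of $WW^\top$.

For ReLU units, Wu, Dimakis and Sanghavi [4] asked whether the dependence on $\kappa$ can be removed and whether $d^2/\varepsilon^2$ is the right order. We consider these questions for threshold units, where no real value is ever observed.

We propose PTOS (*Pair–Triple One-Step estimation*). It fixes the marginals, uses pairs and triples of features to construct a convex set of correlation matrices, and takes one least-squares step within that set. Our contributions are the following.

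(i) PTOS properly learns every thresholded Gaussian in polynomial time from $O(d^2/\varepsilon^2)+d^{O(1)}$ samples.

(ii) The leading term is optimal up to an absolute constant.

(iii) We prove that the model is approximately linear on a convex set computed from the data, uniformly over all parameters.

(iv) We obtain polynomial-time learners for discrete Gaussian copulas and for rankings by correlated Gaussian utilities.

Section 2 reviews earlier work. Section 3 presents the results and the algorithm, Section 4 gives applications, and Section 5 concludes. The proofs are in the appendices.

## 2. Related works

Earlier methods fall into three groups. The first fixes the marginals and solves a scalar equation for each pair. For discrete data, this gives the tetrachoric and polychoric estimators [5, 6]. The same technique is used for incomplete Gaussian data in [7], and in our first step. Fan et al. [8] prove entrywise error bounds for binary data when the thresholds are bounded and the correlations stay away from $\pm1$.

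The second group uses the full likelihood. Simulation methods [9] are widely applied to the probit model, but we know of no polynomial-time guarantee for them. Fotakis et al. [10] efficiently estimate a Gaussian mean from convex coarse observations when the covariance is known.

The third group concerns models that reveal some real values. For ReLU generators with nonnegative biases, [4] uses $\tilde O(\kappa^2d^2/\varepsilon^2)$ samples. Jalal et al. [11] analyze maximum likelihood for conditional ReLU layers. Bhattacharyya et al. [12] learn self-censored Gaussians from $\tilde O(\kappa^2d^2/(\alpha\varepsilon^2))$ samples when each pair is observed with probability at least $\alpha$. With a hidden ReLU layer, learning becomes hard for statistical query algorithms [13].

The closest tools to ours are Plackett's identity [14] and Piterbarg's comparison inequality [15]. As Section 3.1 explains, they yield the rate $d^2\sqrt{\log(d)/n}$. This is the best assumption-free polynomial-time rate that we know how to derive from earlier work. Our last step follows Le Cam's one-step principle [16], whose classical justification requires a fixed smooth model.

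Throughout, $d\ge2$, and $P_{\mu,\Sigma}$ is the law of $Y=\operatorname{sign}(Z)$ for $Z\sim N(\mu,\Sigma)$. After rescaling, $\Sigma$ is a correlation matrix, and infinite means represent constant features. The norm $\|P-Q\|_1$ is twice the total variation distance. For a sign vector $y$, we write $y^A=\prod_{a\in A}y_a$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ and the notation $O(\cdot)$ involve only absolute constants.

## 3. Methodology

### 3.1. Estimation from pairs

Suppose that $\mu$ is finite and $\Sigma\succ0$. Let $\phi_A$ be the density of the subvector $Z_A$ at the origin, and put
$$m_a=\mathbb EY_a,\qquad m_{ab}=\mathbb EY_aY_b,\qquad m_{b|A}=\mathbb E[Y_b\mid Z_A=0].$$
Define the signed measure
$$L_A(y)=2^{-|A|}\,y^A\,\Pr(Y_{A^c}=y_{A^c}\mid Z_A=0),$$
which satisfies $\|L_A\|_1=1$. The following facts are classical [14, 15].

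**Lemma 1.** *Differentiating once in each $\mu_a$, $a\in A$, gives*
$$\partial_{\mu_A}P=2^{|A|}\phi_AL_A.\tag{1}$$
*If only $\mu$ varies, then*
$$\mathrm dP=\sum_aL_a\,\mathrm dm_a,\qquad \mathrm dL_A=\sum_{b\notin A}L_{A\cup\{b\}}\,\mathrm dm_{b|A}.\tag{2}$$
*If only the correlations vary, then*
$$\mathrm dP=\sum_{a<b}L_{ab}\,\mathrm dm_{ab},\qquad \mathrm dm_{ab}=4\phi_{ab}\,\mathrm d\Sigma_{ab}.\tag{3}$$
*Consequently, also for degenerate models,*
$$\|P_{\mu,\Sigma}-P_{\mu',\Sigma}\|_1\le\sum_a|m_a-m'_a|,\qquad \|P_{\mu,\Sigma}-P_{\mu,\Sigma'}\|_1\le\sum_{a<b}|m_{ab}-m'_{ab}|.\tag{4}$$

Let $P^*=P_{\mu^*,\Sigma^*}$ be the true law, and let hats denote empirical quantities from $n$ samples. Define $\hat\mu_a$ by $2\Phi(\hat\mu_a)-1=\hat m_a$. Let $f_{ab}(\rho)$ be the value of $m_{ab}$ at means $\hat\mu_a,\hat\mu_b$ and correlation $\rho$.

For finite means, $f_{ab}$ is strictly increasing, and it covers all values compatible with the two marginals. Hence
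$$f_{ab}(\hat\rho_{ab})=\hat m_{ab}\tag{5}$$
has a unique solution in $[-1,1]$.

Suppose that all first and second moments are estimated within $\eta$. By (4), $|f_{ab}(\Sigma^*_{ab})-\hat m_{ab}|\le3\eta$. A semidefinite program therefore finds a correlation matrix satisfying these inequalities with $4\eta$, and (4) bounds the resulting error by $4d^2\eta$. Hoeffding's inequality gives the rate $d^2\sqrt{\log(d)/n}$.

### 3.2. Cancellation near singular models

To gain the remaining factor of $d$, we would like to linearize the model. However, the measures $L_A$ are unstable. If $Z_1+Z_2+Z_3$ is almost zero, a tiny change of $\mu$ can reverse the sign of $Z_3$ given $Z_1=Z_2=0$.

In that situation, the event $Y_1=Y_2=Y_3$ is rare, so its probability is estimated unusually well. We show that this extra accuracy removes the instability.

For $|A|\in\{1,2\}$, call $A$ **$\xi$-regular** if every value of the subvector $Y_A$ has probability greater than $\xi$. For $|B|\in\{2,3\}$ and $\sigma\in\{\pm1\}^B$, define the **agreement event**
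$$E_{B,\sigma}=\{\text{the signs }\sigma_aY_a,\ a\in B,\text{ are all equal}\}.$$
For a vector $c=(c_A)$ indexed by singletons and pairs, write
$$c\cdot L=\sum_Ac_AL_A,\qquad S_{B,\sigma}(c)=\sum_{a\in B}\sigma^{B\setminus a}c_{B\setminus a}.$$
We call $c$ **$(\xi,\omega)$-tame** at a model if:

- $|c_A|\le1$ for every $A$;
- $|c_A|\le\omega$ whenever $A$ is not $\xi$-regular;
- $|S_{B,\sigma}(c)|\le\omega$ whenever $\Pr(E_{B,\sigma})\le\xi$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\xi\le\min(\omega,1/2)$, and let $c$ be $(\xi,\omega)$-tame at $(\mu,\Sigma)$, where $\mu$ is finite and $\Sigma\succ0$. If $\|u\|_\infty\le\xi^{C_0}$, then*
$$\|c\cdot L^{\mu+u,\Sigma}-c\cdot L^{\mu,\Sigma}\|_1\le13d^3\omega.$$

The bound does not involve the smallest eigenvalue of $\Sigma$. The proof is in Appendix B. It uses the following lemma, proved together with Lemma 1 in Appendix A.

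**Lemma 2.** *If $A$ is $\xi$-regular, then $\|\mu_A\|$, $\|\Sigma_A^{-1}\|$, $\phi_A$ and $1/\phi_A$ are at most $\xi^{-C}$. The upper bound on $\phi_A$ holds for every value of the mean. The gradient of $\log\phi_A$ in $(\mu_A,\Sigma_A)$ has norm at most $\xi^{-C}$, even after each mean is moved by at most one.*

### 3.3. A convex set on which the model is nearly linear

Choose sufficiently large absolute constants $k_1,k_2,k_3,k_4$, in that order. Set
$$\omega=(2d)^{-k_1},\quad \xi=\omega^{k_2},\quad s=\xi^{k_3},\quad \gamma=\frac{30d^2}{\sqrt n},\quad\lambda=n^{-8},$$
and assume $n\ge s^{-k_4}$. This is a fixed polynomial requirement in $d$.

Remove the features that are constant in the sample, retaining the original $d$ in all constants. Flip and reorder the others so that $0\le\hat\mu_1\le\hat\mu_2\le\cdots$.

Call a singleton or pair **full** if all its empirical cell frequencies exceed $2\xi$, and **thin** otherwise. Define the affine functions
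$$\ell_{ab}(\Sigma)=\begin{cases}f'_{ab}(\hat\rho_{ab})(\Sigma_{ab}-\hat\rho_{ab}),&\{a,b\}\text{ full},\\0,&\{a,b\}\text{ thin}.\end{cases}$$
Let $\mathcal K$ consist of the correlation matrices $\Sigma\succeq\lambda I/2$ satisfying
$$
\begin{aligned}
|f_{ab}(\Sigma_{ab})-\hat m_{ab}|&\le4\gamma&&\text{for full pairs},\\
|f_{ab}(\Sigma_{ab})-\hat m_{ab}|&\le5\omega\gamma&&\text{for thin pairs},\\
|S_{B,\sigma}(\ell(\Sigma))|&\le20\omega\gamma&&\text{for }|B|=3\text{ with }\hat P(E_{B,\sigma})\le2\xi.
\end{aligned}\tag{6}
$$
The first two lines confine individual entries to intervals, so $\mathcal K$ is convex.

Given $\Sigma_0\in\mathcal K$, put $P_0=P_{\hat\mu,\Sigma_0}$. Let $\bar L_A$ be the measure $L_A$ of the smoothed Gaussian
$$N(\hat\mu+\bar u,\ \Sigma_0+s^2I),\qquad \bar u_a=a\sqrt s.$$
The increasing shifts move the means apart. This prevents the smoothing from exposing correlations that the data do not identify.

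Finally, let $x(w,\Sigma)$ have singleton entries $w_a$ and pair entries $\ell_{ab}(\Sigma)-\ell_{ab}(\Sigma_0)$. Put $w^*_a=m^*_a-\hat m_a$.

**Theorem 3.2.** *Suppose that $\Sigma^*\succeq\lambda I$ and that every function $g$ of at most three features satisfies*
$$|\hat{\mathbb E}g-\mathbb E^*g|\le\gamma\sqrt{\operatorname{Var}^*g}.\tag{7}$$
*Then $\mathcal K$ contains every symmetric matrix with unit diagonal within entrywise distance $n^{-10}$ of $\Sigma^*$. Moreover, for all $\Sigma_0,\Sigma\in\mathcal K$,*
$$\|P_{\hat\mu,\Sigma}-P_0-x(0,\Sigma)\cdot\bar L\|_1\le Cd^3\omega\gamma,\tag{8}$$
$$\|P^*-P_0-x(w^*,\Sigma^*)\cdot\bar L\|_1\le Cd^3\omega\gamma.\tag{9}$$

The proof is in Appendix C.

### 3.4. The PTOS algorithm

Let $D\le d^2$ be the number of singletons and pairs. Define
$$\nu=\frac12P_0+\frac1{2D}\sum_A|\bar L_A|,\qquad F_A(y)=\frac{\bar L_A(y)}{\nu(y)},\qquad M=\mathbb E_\nu FF^\top.$$
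Here $\nu$ is a probability distribution. We write $\|x\|_M^2=x^\top Mx$. Theorem 3.2 leads to the following procedure.

**Algorithm 3.1 (PTOS).**

*Input:* two independent samples of size $n$.

*Output:* $\hat\mu$ and a correlation matrix $\hat\Sigma$.

1. From the first sample, compute $\hat\mu$. Remove, flip and reorder features as above.
2. Solve (5) for each pair, construct $\mathcal K$, and find any $\Sigma_0\in\mathcal K$.
3. Compute $\tilde x=M^{-1}(\bar F-\mathbb E_{P_0}F)$, where $\bar F$ is the average of $F$ over the second sample.
4. Let $(\hat w,\hat\Sigma)$ minimize $\|x(w,\Sigma)-\tilde x\|_M$ over $\Sigma\in\mathcal K$ and $\|w\|_1\le100d/\sqrt n$.
5. Undo the flips and reordering, and restore the removed features as constants.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every thresholded Gaussian $P^*$ and every $n\ge d^C$, PTOS runs in randomized time polynomial in $n$ and, with probability at least $0.9$,*
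$$\|P_{\hat\mu,\hat\Sigma}-P^*\|_1\le\frac{Cd}{\sqrt n}.$$

**Theorem 3.4.** *There are absolute constants $c_0,C>0$ such that, for $n\ge d^C$, every estimator based on $2n$ samples has error at least $c_0d/\sqrt n$ with probability at least $1/3$ for some thresholded Gaussian.*

The proofs are in Appendices D and E.

**Remark 3.1.**

- Neither the sample size nor the running time depends on the condition number or the latent dimension.
- The guarantee concerns the distribution. Some entries of $\Sigma^*$ may be impossible to estimate at this sample size.
- Time is measured in arithmetic operations, with access to Gaussian random numbers.

## 4. Applications

Since singular covariances are allowed, several other models are special cases.

First, consider a Gaussian copula on $p$ variables, each with $k$ ordered levels and an arbitrary marginal distribution. The indicators of exceeding each cut point form a thresholded Gaussian with $d=p(k-1)$. We learn that law and decode each variable by counting its positive indicators. Decoding cannot increase total variation, so the error is $O(pk/\sqrt n)$ for $n\ge(pk)^C$.

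Second, consider rankings of $p$ items by Gaussian utilities with arbitrary mean and covariance, with ties broken in a fixed order. The pairwise comparisons form a thresholded Gaussian with $d=\binom p2$. Decoding by the number of wins gives error $O(p^2/\sqrt n)$ for $n\ge p^C$.

In both cases, the output is an efficient sampler. We do not claim that these two rates are optimal for the smaller models.

## 5. Conclusion

We have shown that the minimax rate $d/\sqrt n$ for thresholded Gaussians is attainable in polynomial time once $n\ge d^C$, with no assumption on the parameters.

Two limitations remain. First, the exponent $C$ is large and has not been optimized, so the result is theoretical. Second, we do not know whether the optimal rate is attainable in polynomial time for $d^2\ll n\ll d^C$. In that range, our guarantee is the weaker bound of Section 3.1.

## Appendix A. Proofs of Lemmas 1 and 2

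*Proof of Lemma 1.* The number $P(y)$ is the integral of a translated density over an orthant. Differentiating in $\mu_a$ gives $y_a$ times the integral over the face $z_a=0$. Repeating this proves (1), for arbitrary variances.

Since $\partial m_a/\partial\mu_a=2\phi_a$, the first identity in (2) follows. Applying it to the conditional law given $Z_A=0$, whose covariance does not depend on $\mu$, gives the second.

On the Gaussian density, the derivative in the correlation $\Sigma_{ab}$ equals $\partial_{\mu_a}\partial_{\mu_b}$. Together with (1), this proves (3).

Along a segment in $\mu$, each $m_a$ is monotone. Along a segment in $\Sigma$, each $m_{ab}$ is monotone. Integrating (2) and (3) gives (4), and continuity covers degenerate models. ∎

*Proof of Lemma 2.* Put $z=\Sigma_A^{-1}\mu_A$ and $q=\mu_A^\top z$. If $q>0$, some cell is contained in $\{z^\top Z_A\le0\}$. Hence $\xi<\Phi(-\sqrt q)\le e^{-q/2}$, and $\mu_a^2\le q\le2\log(1/\xi)$.

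For a pair with correlation $\rho$, flip a feature so that $\rho\ge0$. At correlation one, some cell is empty. By (3), its probability at $\rho$ is at most
$$\int_\rho^1\frac{\mathrm dr}{2\pi\sqrt{1-r^2}}\le\frac{\sqrt{1-\rho^2}}4.\tag{A.1}$$
Thus $1-\rho^2\ge16\xi^2$. All the assertions now follow from the formula for the Gaussian density. ∎

## Appendix B. Proof of Theorem 3.1

Here and in Appendix C, $K$ denotes a changing bound of the form $\xi^{-C}$. Its exponent is independent of $C_0,k_1,\dots,k_4$.

Put $\delta=\|u\|_\infty$ and consider the means $\mu+\tau u$, $0\le\tau\le1$. Let $V(g)$ be the total variation of a function of $\tau$. By (2),
$$\frac{\mathrm d}{\mathrm d\tau}(c\cdot L)=\sum_{|B|\in\{2,3\}}L_B\,\Psi_B',\qquad \Psi_B=\sum_{a\in B}c_{B\setminus a}\,m_{a|B\setminus a}.$$
It suffices to prove $V(\Psi_B)\le13\omega$ for each $B$.

Fix $B$ and write $g_a=m_{a|B\setminus a}$. Each $g_a$ has the form $2\Phi(\text{affine function})-1$, so $V(g_a)\le2$. Below, "regular" means $\xi$-regular at $\tau=0$. If no set $B\setminus a$ is regular, then $V(\Psi_B)\le6\omega$.

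Otherwise, choose $b$ such that $A=B\setminus b$ is regular. Let $\Omega=\Sigma_B^{-1}$. Flipping features by $\sigma$ and multiplying each $c_T$ by $\sigma^T$ preserves tameness and multiplies $\Psi_B$ by $\sigma^B$. We may therefore assume $\Omega_{ab}\ge0$ for all $a\in A$. Decompose
$$\Psi_B=\Big(\sum_{a\in B}c_{B\setminus a}\Big)g_b+\sum_{a\in A}c_{B\setminus a}(g_a-g_b).\tag{B.1}$$

***Bounding the first term.*** The regression residual
$$R=Z_b+\sum_{a\in A}v_aZ_a,\qquad v_a=\frac{\Omega_{ab}}{\Omega_{bb}}=-(\Sigma_A^{-1}\Sigma_{Ab})_a,$$
is independent of $Z_A$. By Lemma 2, $0\le v_a\le K$. If $r$ is its standard deviation, then $g_b=2\Phi(\alpha)-1$ with $\alpha(\tau)=\mathbb E_\tau R/r$.

If $V(g_b)\le\xi$, the first term of (B.1) has variation at most $3\xi$.

Suppose that $V(g_b)>\xi$. Since $V(g_b)\le|\alpha'|\le K\delta/r$, we have $r\le K\delta$. Also, $|\alpha(\tau)|\le1/\xi$ for some $\tau$, because otherwise $V(g_b)\le2\Phi(-1/\xi)\le\xi$. It follows that $|\mathbb E_0R|\le K\delta$ and $\mathbb E_0R^2\le K\delta^2$.

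If all coordinates of $Z_B$ have the same sign, then $|Z_b|\le|R|$. At $\tau=0$, this has probability at most
$$\Pr(|Z_b|\le\sqrt\delta)+\Pr(|R|>\sqrt\delta)\le\sqrt\delta+K\delta\le\xi$$
for large $C_0$. Tameness gives $|\sum_ac_{B\setminus a}|\le\omega$. In either case, the first term has variation at most $3\omega$.

***Bounding the remaining terms.*** Fix $a\in A$. If $B\setminus a$ is not regular, its term has variation at most $4\omega$.

Otherwise, condition on $Z_{B\setminus\{a,b\}}=0$, which is no condition when $|B|=2$. Both $B\setminus a$ and $B\setminus b$ are regular, so the conditional variances of $Z_a$ and $Z_b$ are at least $1/K$. Their standardized conditional means $t_a,t_b$ are affine in $\tau$, bounded by $K$, and have slopes at most $K\delta$ in absolute value. Their conditional correlation is $\varrho=-\Omega_{ab}/\sqrt{\Omega_{aa}\Omega_{bb}}\le0$.

With $\beta=\sqrt{1-\varrho^2}$, we have $g_a=2\Phi(\alpha_a)-1$ and $g_b=2\Phi(\alpha_b)-1$, where
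$$\alpha_a=\frac{t_a-\varrho t_b}{\beta},\qquad\alpha_b=\frac{t_b-\varrho t_a}{\beta}.$$
The bounds on the slopes give $V(g_a-g_b)\le K\delta/\beta$.

On the other hand, $e=\alpha_a-\alpha_b=(1+\varrho)(t_a-t_b)/\beta$ satisfies $|e|\le K\beta$, because $1+\varrho\le\beta^2$. Moreover,
$$g_a-g_b=2\int_0^1e\,\phi(\alpha_b+ze)\,\mathrm dz.$$
The composition of $\phi$ with an affine function has supremum and variation at most one, and $V(e)\le2\sup|e|$. Hence $V(g_a-g_b)\le K\beta$.

The two estimates together give $V(g_a-g_b)\le K\sqrt\delta\le\omega$ for large $C_0$. There are at most two such terms in (B.1), so $V(\Psi_B)\le13\omega$. ∎

## Appendix C. Proof of Theorem 3.2

We first show that a tame change of the marginals has little effect on a rare event.

**Lemma 3.** *Let $\mu$ be finite, $\Sigma\succ0$ and $0<\zeta\le\min(\omega',1/2)$. Suppose that $c$ has only singleton entries and is $(\zeta,\omega')$-tame. Then every event $E$ determined by at most three features satisfies*
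$$|(c\cdot L)(E)|\le C\omega'+\zeta^{-C}P(E).$$

*Proof.* Since $L_a(E)=0$ for the other features, we may assume $d\le3$. Let $t=\zeta^{C'}$ for a large absolute constant $C'$. Set $u_a=tc_a/(2\phi(\mu_a))$ if $a$ is $\zeta$-regular, and $u_a=0$ otherwise.

By Lemma 2, $\|u\|_\infty\le\zeta^{C_0}$ and $\phi(\mu_a+\tau u_a)/\phi(\mu_a)=1+O(\zeta)$ for $|\tau|\le1$. Equation (2) and Theorem 3.1 give
$$\frac{\mathrm d}{\mathrm d\tau}P_{\mu+\tau u,\Sigma}(E)=t\big[(c\cdot L^{\mu,\Sigma})(E)+O(\omega')\big].$$
Integrate from $0$ to $\pm1$ and use the nonnegativity of both endpoint probabilities. ∎

***Replacing the marginals.*** Let $\mu(\tau)$ be the path from $\hat\mu$ to $\mu^*$ along which $m_a=\hat m_a+\tau w^*_a$. By (7), $|w^*_a|\le\gamma$. By (4), every model $(\mu(\tau),\Sigma^*)$ is within $d\gamma$ of $P^*$.

Put $\zeta=\omega^3\ge d\gamma$. If $a$ is not $\zeta$-regular at such a model, then $\operatorname{Var}^*Y_a\le8\zeta$. If $E_{\{a,b\},\sigma}$ has probability at most $\zeta$ there, then $\operatorname{Var}^*(\sigma_aY_a+\sigma_bY_b)\le8\zeta$. By (7), $w^*/\gamma$ is $(\zeta,3\sqrt\zeta)$-tame along the path.

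Let $E$ depend on at most three features, with $\hat P(E)\le2\xi$. Its probability along the path is at most $3\xi$. Equations (2) and (7) and Lemma 3 give
$$|P_{\hat\mu,\Sigma^*}(E)-\hat P(E)|\le\gamma\big(\sqrt{3\xi}+C\omega^{3/2}+3\xi\omega^{-3C}\big)\le\omega\gamma\tag{C.1}$$
for large $k_1$ and $k_2$.

***Proving feasibility.*** Consider a full pair and a correlation $\rho$ with $|f_{ab}(\rho)-\hat m_{ab}|\le4\gamma$. Every correlation between $\rho$ and $\hat\rho_{ab}$ gives cell probabilities within $\gamma$ of the empirical ones. The pair is thus $\xi$-regular throughout this interval. By Lemma 2 and $f'_{ab}=4\phi_{ab}$,
$$
\begin{gathered}
|\rho-\hat\rho_{ab}|\le K\gamma,\qquad |f'_{ab}(\rho)-f'_{ab}(\hat\rho_{ab})|\le K\gamma,\\
|f_{ab}(\rho)-\hat m_{ab}-f'_{ab}(\hat\rho_{ab})(\rho-\hat\rho_{ab})|\le K\gamma^2\le\omega\gamma.
\end{gathered}\tag{C.2}
$$

Put $e_{ab}=f_{ab}(\Sigma^*_{ab})-\hat m_{ab}$. Applying (4) to the pair, together with (7), gives $|e_{ab}|\le3\gamma$.

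A cell of the pair has probability $(1+\sigma_am_a+\sigma_bm_b+\sigma_a\sigma_bm_{ab})/4$. Since $P_{\hat\mu,\Sigma^*}$ and $\hat P$ have the same marginals, (C.1) gives $|e_{ab}|\le4\omega\gamma$ for thin pairs.

For a triple,
$$\Pr(E_{B,\sigma})=\frac14\Big(1+\sum_{\{a,b\}\subset B}\sigma_a\sigma_bm_{ab}\Big).$$
Thus $|S_{B,\sigma}(e)|\le4\omega\gamma$ whenever $\hat P(E_{B,\sigma})\le2\xi$. Every pair satisfies $|e_{ab}-\ell_{ab}(\Sigma^*)|\le4\omega\gamma$, so $|S_{B,\sigma}(\ell(\Sigma^*))|\le16\omega\gamma$.

Hence $\Sigma^*$ satisfies (6) with margin at least $\omega\gamma$. Since $f'_{ab}(\rho)\le(1-\rho^2)^{-1/2}$, an entrywise change of $n^{-10}$ changes $f_{ab}$ by $O(n^{-5})$. It changes $\ell_{ab}$ by at most $Kn^{-10}$ and each eigenvalue by at most $\lambda/2$. This proves the first assertion.

***Comparing the derivatives.*** Call a model *admissible* if it is $(\mu(\tau),\Sigma^*)$ for some $\tau$, or $(\hat\mu,\Sigma)$ with $\Sigma\in\mathcal K$. By (4), it is within $4d^2\gamma$ of $P^*$. Its probabilities on at most three features are therefore within $\xi$ of the empirical ones.

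In particular, full sets are $\xi$-regular at every admissible model. By Lemma 2 and (C.2), their parameters $(\mu_A,\Sigma_A)$ differ by at most $K\gamma$ between admissible models.

Suppose that $\|c\|_\infty\le1$, that $|c_A|\le4\omega$ for thin sets, and that $|S_{B,\sigma}(c)|\le4\omega$ whenever $\hat P(E_{B,\sigma})\le2\xi$. Then $c$ is $(\xi,4\omega)$-tame at every admissible model. We claim that at each such model,
$$\|c\cdot L^{\mu,\Sigma}-c\cdot\bar L\|_1\le Cd^3\omega.\tag{C.3}$$

Let $U=\bar u+sG$ with $G\sim N(0,I)$, and let $\mathcal G=\{\|sG\|_\infty\le\sqrt s/2\}$. For large $k_3$, $\Pr(\mathcal G^c)\le2de^{-1/(8s)}\le s^{10}$. On $\mathcal G$,
$$0\le U_1\le U_2\le\cdots\le2d\sqrt s\le\xi^{C_0}.$$
Theorem 3.1 gives
$$\|c\cdot L^{\mu,\Sigma}-\mathbb E_U\,c\cdot L^{\mu+U,\Sigma}\|_1\le Cd^3\omega.$$
Thin sets have coefficients $O(\omega)$. To prove (C.3), it therefore remains to show that, for full $A$,
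$$\|\mathbb E_UL_A^{\mu+U,\Sigma}-\bar L_A\|_1\le C\omega.\tag{C.4}$$

Define $H_A(\mu,\Sigma)=2^{-|A|}\partial_{\mu_A}\mathbb E_UP_{\mu+U,\Sigma}$. Equation (1) and Gaussian integration by parts give the two representations
$$H_A(\mu,\Sigma)=\mathbb E_U\big[\phi_A^{\mu+U,\Sigma}L_A^{\mu+U,\Sigma}\big]=(2s)^{-|A|}\,\mathbb E\Big[P_{\mu+U,\Sigma}\prod_{a\in A}G_a\Big].\tag{C.5}$$
Applying (1) to the smoothed Gaussian also gives $H_A(\hat\mu,\Sigma_0)=\bar\phi_A\bar L_A$, where $\bar\phi_A=\mathbb E_U\phi_A^{\hat\mu+U,\Sigma_0}$.

On $\mathcal G$, Lemma 2 shows that
$$\phi_A^{\mu+U,\Sigma}\big/\phi_A^{\hat\mu,\Sigma_0}=1+O\big(K(d\sqrt s+\gamma)\big)=1+O(\omega).$$
Off $\mathcal G$, this ratio is at most $K$. Hence $\bar\phi_A\ge1/K$, and the first representation gives
$$\|\mathbb E_UL_A^{\mu+U,\Sigma}-H_A(\mu,\Sigma)/\bar\phi_A\|_1\le C\omega.\tag{C.6}$$

We now use the ordering of the shifts. At means $(x,y)$ and correlation $\rho$,
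$$\phi_{ab}=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(x+y)^2}{4(1+\rho)}-\frac{(x-y)^2}{4(1-\rho)}\Big).$$
On $\mathcal G$, both $\hat\mu$ and $U$ are nonnegative and nondecreasing. Adding $U$ to $\hat\mu$ cannot decrease $|x+y|$ or $|x-y|$, so it cannot increase $\phi_{ab}$ for any pair or any $\rho$. By (3) and (6),
$$\|P_{\hat\mu+U,\Sigma}-P_{\hat\mu+U,\Sigma_0}\|_1\le\sum_{a<b}|f_{ab}(\Sigma_{ab})-f_{ab}((\Sigma_0)_{ab})|\le4d^2\gamma.$$

Every $x$ between $\mu_a$ and $\hat\mu_a$ satisfies $x\ge-1$, so $\phi(x+U_a)\le2\phi(x)$ on $\mathcal G$. By (4), $\|P_{\mu+U,\Sigma}-P_{\hat\mu+U,\Sigma}\|_1\le2d\gamma$ there.

The second representation in (C.5), with Cauchy–Schwarz on $\mathcal G^c$, now gives
$$\|H_A(\mu,\Sigma)-H_A(\hat\mu,\Sigma_0)\|_1\le Cs^{-2}(d^2\gamma+s^5)\le\omega\bar\phi_A$$
for large $k_3$ and then large $k_4$. Together with (C.6), this proves (C.4) and hence (C.3).

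***Integrating the derivatives.*** Let $\Sigma_\tau=\Sigma_0+\tau(\Sigma-\Sigma_0)\in\mathcal K$. By (3),
$$P_{\hat\mu,\Sigma}-P_0=\int_0^1\sum_{a<b}f'_{ab}((\Sigma_\tau)_{ab})\,(\Sigma-\Sigma_0)_{ab}\,L_{ab}^{\hat\mu,\Sigma_\tau}\,\mathrm d\tau.$$
Since $f_{ab}$ is monotone, each thin pair contributes at most $10\omega\gamma$ in norm. By (C.2), the coefficient of a full pair is $\ell_{ab}(\Sigma)-\ell_{ab}(\Sigma_0)+O(\omega\gamma)$.

By (6) and (C.2), the vector $c=x(0,\Sigma)/(10\gamma)$ satisfies the hypotheses of (C.3). This proves (8).

Similarly, (2) gives
$$P^*-P_{\hat\mu,\Sigma^*}=\int_0^1\sum_aw^*_aL_a^{\mu(\tau),\Sigma^*}\,\mathrm d\tau.$$
The vector $w^*/\gamma$ satisfies the hypotheses of (C.3), by (7) and $2\sqrt{3\xi}\le\omega$. Combining this with (8) at $\Sigma^*$ proves (9). ∎

## Appendix D. Proof of Theorem 3.3

***Preliminary reductions.*** Replace the latent vector $Z$ by $\mu^*+\sqrt{1-\lambda}(Z-\mu^*)+\sqrt\lambda\,G$, with independent $G\sim N(0,I)$. By (A.1), each sign changes with probability at most $\sqrt\lambda$. The entire input therefore changes with probability at most $2dn^{-3}\le0.01$, and the target changes by $O(dn^{-4})$. We may assume $\Sigma^*\succeq\lambda I$.

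For each set of at most three features, the chi-squared divergence of its empirical table from its true table has expectation at most $7/n$. There are at most $d^3$ such sets. By Markov's inequality, all these divergences are at most $\gamma^2$ with probability at least $0.99$. Cauchy–Schwarz then gives (7).

Also, $\|w^*\|_1\le100d/\sqrt n$ with probability at least $0.99$. We condition on these two events. By (7), a value absent from the first sample has probability at most $\gamma^2$. Treating the removed features as constants therefore costs $O(d\gamma^2)\le1/\sqrt n$.

***The least-squares step.*** Cauchy–Schwarz gives
$$\|x\cdot\bar L\|_1=\mathbb E_\nu|x^\top F|\le\|x\|_M.\tag{D.1}$$
The integral of $y_a$ against $x\cdot\bar L$ is $x_a$. The integral of $y_ay_b$ differs from $x_{ab}$ by at most $|x_a|+|x_b|$. Hence $\|x\|_\infty\le3\|x\|_M$ and $M\succeq I/(9D)$.

Since $\|F(y)\|_2\le2D$, we have $F^\top M^{-1}F\le36D^3$ everywhere. Its mean under $\nu$ is $D$, and $P_0\le2\nu$. Thus
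$$\mathbb E^*F^\top M^{-1}F\le2D+36D^3\cdot4d^2\gamma\le3D.$$

Write $x^*=x(w^*,\Sigma^*)$, and let $e$ be the signed remainder in (9). Then
$$\tilde x-x^*=M^{-1}(\bar F-\mathbb E^*F)+M^{-1}\sum_ye(y)F(y).$$
The second sample is independent of the first, so the first term has expected squared $M$-norm at most $3D/n$. The second has $M$-norm at most
$$6D^{3/2}\|e\|_1\le Cd^8\omega/\sqrt n\le1/\sqrt n.$$
With probability at least $0.99$, therefore, $\|\tilde x-x^*\|_M\le Cd/\sqrt n$.

The point $(w^*,\Sigma^*)$ is feasible in Step 4, so $\|x(\hat w,\hat\Sigma)-x^*\|_M\le2\|\tilde x-x^*\|_M$. By (8), (9) and (D.1),
$$\|P_{\hat\mu,\hat\Sigma}-P^*\|_1\le\|\hat w\|_1+\|x(\hat w,\hat\Sigma)-x^*\|_M+Cd^3\omega\gamma\le\frac{Cd}{\sqrt n}.$$

***Running time.*** Quadrature and bisection compute the data defining (6) to any fixed inverse-polynomial accuracy in the moments. These errors can be made negligible compared with the margin $\omega\gamma$.

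By Theorem 3.2, both convex programs have bounded feasible sets containing balls of inverse-polynomial radius. Both have polynomial-time separation oracles. The ellipsoid method [17] therefore finds $\Sigma_0$ and solves Step 4 within $1/n$ in polynomial time. If it has not succeeded within that time bound, we return an arbitrary model.

Evaluating $F(y)$ requires $D+1$ Gaussian orthant probabilities. We use the following result of [18]. Given an evaluation oracle, the integral of a log-concave function can be approximated to relative error $\eta$, with failure probability $\beta$, in time polynomial in the dimension, $1/\eta$, $\log(1/\beta)$ and the logarithms of its scale parameters.

Our integrands are Gaussian densities restricted to orthants. Their means, covariances and inverse covariances have norms at most $n^C$, so each evaluation takes polynomial time.

Finally, $P_0$ and $\nu$ can be sampled directly, and $F$ is bounded by $2D$. Monte Carlo therefore computes $M$ and $\mathbb E_{P_0}F$ to entrywise error $n^{-2}$ in polynomial time. Since $\|M^{-1}\|\le9D$, these errors and the evaluation errors add $O(1/\sqrt n)$ to the bound. Allowing probability $0.01$ for numerical failure leaves total failure probability below $0.1$. ∎

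## Appendix E. Proof of Theorem 3.4

Let $N=\binom d2$ and $\alpha=c_1/\sqrt n$, with $c_1$ a small absolute constant. For $v\in\{\pm1\}^N$, let $P_v$ have zero means and correlations $\alpha v_{ab}$. The covariance eigenvalues lie in $[1/2,3/2]$.

Along the segment from the identity to this covariance, conditioning on $Z_a=Z_b=0$ leaves zero means and correlations $O(\alpha)$. By (4), the conditional sign law is within $O(d^2\alpha)$ of uniform. Since $m_{ab}=(2/\pi)\arcsin\Sigma_{ab}$, equation (3) gives
$$P_v(y)=2^{-d}\Big(1+\frac{2\alpha}\pi\sum_{a<b}v_{ab}y_ay_b\Big)+e_v(y),\qquad\|e_v\|_1\le Cd^4\alpha^2.$$

Bonami's inequality [19] states that a polynomial $q$ of degree two in uniform signs satisfies $\mathbb Eq^4\le81(\mathbb Eq^2)^2$. Hölder's inequality then gives $\mathbb E|q|\ge(\mathbb Eq^2)^{1/2}/9$. For $n\ge d^C$, it follows that
$$\|P_v-P_{v'}\|_1\ge\frac\alpha{20}\|v-v'\|_2.$$

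Given any estimate, choose the nearest $P_{\hat v}$. If $H$ is the Hamming distance between $\hat v$ and $v$, the triangle inequality shows that the original estimate has error at least $\alpha\sqrt H/20$.

When $v$ and $v'$ differ in one entry, their latent Gaussians have Kullback–Leibler divergence $O(\alpha^2)$. For small $c_1$, data processing and Pinsker's inequality bound the total variation between their $2n$-sample laws by $0.1$. Assouad's lemma [20] gives $\mathbb EH\ge0.45N$ for uniformly random $v$.

Since $H\le N$, we have $\Pr(H\ge N/10)\ge1/3$, and the same holds for some fixed $v$. On that event, the error is at least $c_0d/\sqrt n$. ∎
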